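# How Far Can a Lempel-Ziv Estimator Underestimate the Entropy? Codes, Counting and Worst-Case Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An entropy estimate obtained from a lossless code cannot be too small on average. The Lempel-Ziv (LZ) match-length estimators are derived from a code, but they discard it, and with it this guarantee. We determine exactly how much of the guarantee survives for binary data.

*Coding.* Let $L_1,\dots,L_n$ be the match lengths of a string, and let $\phi$ be continuous on $[1,\infty]$. Then $\sum_i\phi(L_i/\log n)$ bounds the length of a lossless code, up to $o(n)$, if and only if
$$\phi(a)+\int_a^b\phi(y)\,dy+(2a-1-b)\phi(b)\ge1\qquad\text{for all }1\le a\le b\le 2a-1 .$$

*Counting.* We find the exponential growth rate of the number of strings with any prescribed histogram of match lengths or, equivalently, any prescribed subword-complexity profile on the scale $\log n$.

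*Estimation.* For the estimator $\tilde H_n$ of Gao, Kontoyiannis and Bienenstock, the asymptotically smallest expected value at entropy rate $h$ is the convex envelope of $h^2+h\ln(2-h)$. So, up to a term vanishing uniformly over all stationary processes, $\tilde H_n$ retains on average at least a fraction $\ln2$ of the entropy, and it loses at most $0.0523\ldots$ bits per symbol. Both constants are sharp. The older estimator $\hat H_n$ has no guarantee of this kind.

**Keywords.** Entropy estimation, Lempel-Ziv coding, Kraft inequality, subword complexity, large deviations

## 1. Introduction

Match lengths have long been used to estimate entropy; see [6][17][11][14][10] and the references therein. Let $L_i$ be one plus the length of the longest string starting at position $i$ that also starts at an earlier position. Two of the estimators compared by Gao, Kontoyiannis and Bienenstock [5] are
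$$\hat H_n=\Big[\frac1n\sum_{i=2}^n\frac{L_i}{\log i}\Big]^{-1},\qquad \tilde H_n=\frac1n\sum_{i=2}^n\frac{\log i}{L_i}.\tag{1}$$
The first comes from [10]. The second was introduced in [5], and shown there to be consistent for every finite-valued, stationary and ergodic process.

Consistency concerns one process at a time, and so do the classical analyses of match lengths, such as [16]. They say nothing about a given sample size when the memory of the data is unknown. In that situation overestimation is unavoidable, since a periodic process with a long, randomly chosen period looks like coin tossing. Underestimation can be avoided. As noted in [5], the context-tree weighting estimator never has negative bias, because it is a code length. The estimators (1) descend from the LZ77 algorithm [18], but they are not code lengths. This raises two questions. How far below the entropy can they fall? And which averages of the match lengths *are* code lengths?

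The closest earlier work is in string compression. Raskhodnikova, Ron, Rubinfeld and Smith [12] bound the number of LZ77 phrases in terms of the numbers of distinct substrings, up to constant factors. Their argument can be used to show that $E\tilde H_n\ge cH-o(1)$ for some $c>0$. Kociumaka, Navarro and Prezza [9] determine, again up to constant factors, the space needed to store a string of given substring complexity; see also [15] for counting results based on [12]. Large deviations are known for a single match length or return time [8][3], and for plug-in estimators with short words [2]. We know of no earlier exact answer to the two questions above, or to the counting problem behind them.

Section 2 introduces the match-length histogram and a family of "bursty" sources, in which groups of about $\log n$ random bits alternate with nearly silent stretches. Theorem 2.3 shows that these sources are the only obstruction: an average that does not underestimate their entropy is a code length on every string.

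Section 3 contains the consequences, which can be summarized as follows.

- The number of strings with histogram close to $\mu$ is about $2^{nS(\mu)}$, where $S(\mu)$ is the value of an explicit linear program (Theorem 3.1).
- The worst case of $\tilde H_n$ is an explicit function of the entropy rate, whose form changes at $h_0\approx0.56$. The worst case of $\hat H_n$ is zero at every entropy rate (Theorem 3.2).
- For binary strings with substring complexity a small multiple of $n/\log n$, the leading constant in the bound of [9] is 1 (Corollary 3.3).

## 2. Match Lengths and Code Lengths

### 2.1 The Estimators and the Match-Length Histogram

Throughout, $\log$ is to base 2, $\ln$ is the natural logarithm, $\lambda=\log n$, and $H(\boldsymbol X)$ is the entropy rate of a stationary process $\boldsymbol X$. As in [5], the match length at position $i$ with window $m$ is
$$L_i^m=1+\max\{0\le \ell\le m:\ x_i^{i+\ell-1}=x_j^{j+\ell-1}\text{ for some }i-m\le j<i\}.$$
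In (1) we take $L_i=L_i^i$. The sliding-window version of $\tilde H_n$ is $\tilde H_{n,k}=\frac1k\sum_{i=1}^k\lambda/L_i^n$.

It is convenient to work inside a single string $x=x_0^{n-1}\in\{0,1\}^n$. Write $x[s,t)=x_s\cdots x_{t-1}$. Call the interval $[s,t)$ *old* if it is empty, or if $x[s,t)$ also starts at a position before $s$, overlaps being allowed. Otherwise call it *new*. Subintervals of old intervals are old, and distinct new intervals carry distinct words.

Let $\Lambda_i$ be the largest $\ell\le n-i$ for which $[i,i+\ell)$ is old. If $d_\ell(x)$ is the number of distinct subwords of length $\ell\le n$, then
$$\#\{i:\Lambda_i<\ell\}=d_\ell(x)+\ell-1\le 2^\ell+\ell .\tag{2}$$

Let $I=[1,\infty]$, and let $\mathcal P$ be the compact space of probability measures on $I$ with the weak topology. The *histogram* of $x$ is
$$\mu_x=\frac1n\sum_{i=0}^{n-1}\delta_{\max\{1,\Lambda_i/\lambda\}}\in\mathcal P .$$
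By (2), its distribution function is essentially $y\mapsto d_{\lceil y\lambda\rceil}(x)/n$. We write $\mu(g)$ for $\int g\,d\mu$, with $y$ as the variable of integration. Every $g\in C(I)$ is extended by $g(y)=g(1)$ for $y<1$. It is then bounded and uniformly continuous on $\mathbb R$, and $\mu_x(g)=\frac1n\sum_i g(\Lambda_i/\lambda)$.

**Lemma 2.1.** *Uniformly over all binary data, with $x=x_0^{n-1}$ and any fixed $K\ge1$,*
$$\tilde H_n=\mu_x(1/y)+o(1),\qquad 1/\hat H_n\ge\mu_x(\min\{y,K\})-o(1).$$

**Proof.** Discard the indices within $n/\lambda^2$ of $0$ or $n$, and those with $\Lambda_i<\lambda-2\log\lambda$. By (2) there are $O(n/\lambda^2)$ of them. Each contributes $O(\lambda/n)$ to $\tilde H_n$ and to the two integrals, and a nonnegative amount to $1/\hat H_n$.

For the other indices, $\lambda-2\log\lambda\le\log i\le\lambda$. Since $\min\{L_i^i-1,n-i\}=\min\{\Lambda_i,i\}$, either $L_i^i=\Lambda_i+1$ or both $L_i^i$ and $\Lambda_i$ are at least $n/\lambda^2$. The two claims follow term by term. $\square$

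### 2.2 Bursty Sources and Their Histograms

For $1\le a\le b\le2a-1$, define the probability measure
$$\kappa_{a,b}=\frac1a\Big[\delta_a+\mathrm{Leb}_{[a,b]}+(2a-1-b)\,\delta_b\Big].$$
Let $\mathcal E\subset\mathcal P\times[0,1]$ consist of all pairs $(\kappa_{a,b},1/a)$, together with their limit $(\delta_\infty,0)$ as $a\to\infty$. This set is compact. Let $\mathcal K$ be its closed convex hull.

These pairs will turn out to be the histograms and entropy rates of certain sources. For example, $\kappa_{a,a}=\delta_a$ arises when information arrives at the steady rate $1/a$. At the other extreme, $\kappa_{a,2a-1}$ arises when each period of length $a\lambda$ contains one burst of slightly fewer than $\lambda$ fair bits, followed by zeros. A match that starts among the zeros then survives the next burst, and it ends only in the burst after that.

To make this precise, call a periodic step function $\rho:\mathbb R\to(0,1]$ a *profile*. Let $p$ be its period and $\bar\rho$ its mean. Define the continuous periodic function $m_\rho\ge1$ by
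$$\int_z^{z+m_\rho(z)}\rho=1,$$
and let $\kappa_\rho$ be the law of $m_\rho(z)$ for $z$ uniform on $[0,p)$.

Put $Q=\lceil p\lambda\rceil$, $\gamma=Q/p$ and $G(i)=\gamma\int_0^{i/\gamma}\rho$. Call a position $0\le i<Q$ *free* if $\lfloor G(i+1)\rfloor>\lfloor G(i)\rfloor$, and extend this pattern to $\mathbb Z$ with period $Q$. Place independent fair bits at the free positions and zeros elsewhere, and shift the result by an independent phase, uniform modulo $Q$. This defines a process $\boldsymbol X^{n,\rho}$. It is a function of a stationary, irreducible, finite Markov chain, so it is stationary and ergodic. Its entropy rate is $\lfloor Q\bar\rho\rfloor/Q$, which tends to $\bar\rho$.

**Proposition 2.2.**

(i) *For $X=X_0^{n-1}$ drawn from $\boldsymbol X^{n,\rho}$, we have $\mu_X\to\kappa_\rho$ in probability, uniformly over the value of the phase. Also $E\tilde H_{n,k}\to\kappa_\rho(1/y)$, uniformly in $k$.*

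(ii) *Every point of $\mathcal K$ is a limit of pairs $(\kappa_\rho,\bar\rho)$.*

**Proof.** PART (i). Take the phase to be zero; the estimates are the same for every phase. For $\ell=O(\lambda)$, the number of free positions in $[i,i+\ell)$ is
$$\lambda\int_{i/\gamma}^{i/\gamma+\ell/\lambda}\rho+O(1).$$
Fix $0<\eta<1/2$, and let $\eta'=\frac12\eta\min\rho$ and $\ell_\pm=\lfloor(m_\rho(i/\gamma)\pm\eta)\lambda\rfloor$. For large $n$, the interval $[i,i+\ell_+)$ has at least $(1+\eta')\lambda$ free positions, and $[i,i+\ell_-)$ has at most $(1-\eta')\lambda$. Suppose $n/\lambda\le i\le n-\lambda^2$.

For a fixed $j<i$, reveal the symbols from left to right. At each free position $i+k$, the symbol agrees with $X_{j+k}$ with conditional probability $1/2$. A union bound over $j$ gives
$$\Pr\{\Lambda_i\ge\ell_+\}\le n^{-\eta'}.$$

Next choose a multiple $Q'$ of $Q$ with $\ell_-\le Q'=O(\lambda)$. The words of length $\ell_-$ starting at $i,i-Q',i-2Q',\dots$ are independent, and uniform on a common set of size at most $n^{1-\eta'}$. Hence, for some $c>0$,
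$$\Pr\{\Lambda_i<\ell_-\}\le\exp(-cn^{\eta'}/\lambda^2).$$

Since $\eta$ is arbitrary, $\mu_X(g)-\frac1n\sum_ig(m_\rho(i/\gamma))\to0$ in $L^1$ for each $g\in C(I)$. The second term is, up to $o(1)$, a Riemann sum for $\kappa_\rho(g)$. This proves the first claim.

The same two bounds apply to $L_i^n-1$. They show that $L_1^n/\lambda$ converges in law to $\kappa_\rho$, and that $\Pr\{L_1^n\le\lambda/2\}=o(1/\lambda)$. So $E\tilde H_{n,k}=E[\lambda/L_1^n]\to\kappa_\rho(1/y)$.

PART (ii). Given two profiles, form a third whose period consists of many periods of the first followed by many periods of the second. This changes the functions $m_\rho$ only within a bounded distance of the junctions. Therefore the closure of the set of pairs $(\kappa_\rho,\bar\rho)$ is convex, and it suffices to approximate $(\kappa_{a,b},1/a)$.

Take period $a$, with $\rho=1-\epsilon(b-1)$ on $[0,1)$ and $\rho=\epsilon$ on $[1,a)$. One period has mass $1-\epsilon(b-a)$. So $m_\rho(z)-a$ is the length needed to collect mass $\epsilon(b-a)$ starting from $z$. As $\epsilon\to0$,
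$$m_\rho(z)\to a\ \ \text{ for }0\le z<1,\qquad m_\rho(z)\to\min\{b,2a-z\}\ \ \text{ for }1\le z<a .$$
Thus $\kappa_\rho\to\kappa_{a,b}$ and $\bar\rho\to1/a$. $\square$

### 2.3 Which Averages Are Code Lengths

Call $\phi\in C(I)$ *admissible* if
$$\phi(a)+\int_a^b\phi(y)\,dy+(2a-1-b)\phi(b)\ge1\qquad\text{for all }1\le a\le b\le2a-1.\tag{3}$$
Equivalently, $\mu(\phi)\ge h$ for all $(\mu,h)\in\mathcal K$. Taking $b=a$ shows that $\phi(y)\ge1/y$. Since $\kappa_{a,b}$ is the image of $\kappa_{a,2a-1}$ under $y\mapsto\min\{y,b\}$, for nonincreasing $\phi$ it is enough to check $b=2a-1$.

**Theorem 2.3.** [KRAFT INEQUALITY FOR MATCH LENGTHS] *For $\phi\in C(I)$ the following are equivalent.*

(i) *$\phi$ is admissible.*

(ii) *There are prefix codes on $\{0,1\}^n$ whose lengths satisfy $C_n(x)\le n\mu_x(\phi)+o(n)$, uniformly in $x$.*

(iii) *$E\mu_X(\phi)\ge H(\boldsymbol X)-o(1)$, uniformly over all stationary ergodic binary processes, where $X=X_0^{n-1}$.*

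*Moreover, one sequence of codes serves for all admissible $\phi$.*

**Proof.** Statement (ii) implies (iii) because $EC_n(X)\ge H(X_0^{n-1})\ge nH(\boldsymbol X)$. If (iii) holds, Proposition 2.2(i) gives $\kappa_\rho(\phi)\ge\bar\rho$ for every profile, and then Proposition 2.2(ii) gives (i).

It remains to construct the code. It combines two familiar devices: parsing by shortest paths [4], and pointers restricted to a known context [7]. What is needed here is a way to price both using the match lengths alone.

STEP 1: *A staircase and a graph.* Let $f(i)=i+\Lambda_i$ for $0\le i<n$, and $f(n)=n$. Then $f$ is nondecreasing and $f(0)=0$. Form a lattice path of $2n$ unit moves from $(0,0)$ to $(n,n)$, by going from $(i,f(i))$ to $(i+1,f(i))$ and then up to $(i+1,f(i+1))$. A lattice point $(s,t)$ of this path has $t\le f(s)$, and $t\ge f(s-1)$ if $s\ge1$. Hence
$$[s,t)\text{ is old};\qquad [s-1,t+1)\text{ is new if }s\ge1\text{ and }t<n.\tag{4}$$

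Let $B=\lceil\sqrt\lambda\,\rceil$ and $J=\lceil2n/B\rceil$. For $0\le j\le J$, let $(s_j,t_j)$ be the point reached after $\min\{jB,2n\}$ moves, so that $s_j\ge1$ for $j\ge1$. Write $\Delta s_j=s_{j+1}-s_j$ and $\Delta t_j=t_{j+1}-t_j$. On the vertices $0,\dots,J$, place two kinds of edges:

- a *step* $j\to j+1$, with cost $\min\{\Delta s_j,\Delta t_j\}$;
- a *jump* $j\to k$, with cost $\lambda$, whenever $j<k$ and $s_k\le t_j$.

Let $\alpha_j$ be the least cost of a route from $0$ to $j$. Then
$$0\le\alpha_{j+1}-\alpha_j\le\min\{\Delta s_j,\Delta t_j\}\le B/2,\qquad \alpha_k-\alpha_j\le\lambda\ \text{ if }s_k\le t_j.\tag{5}$$
Only the monotonicity needs comment. A route to $j+1$ either visits $j$, or ends with a jump from some $i<j$. In the second case $i\to j$ is also a jump.

STEP 2: *A code of length $\alpha_J+o(n)$.* Let $R=\lceil\lambda^2\rceil$. Call vertex $j$ *long* if $t_j-s_j\ge R$, and *short* if $t_j-s_j\le B$.

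Take a cheapest route from $0$ to $J$, and group its vertices by the value of $\lfloor t_j/R\rfloor$. In a group containing a long vertex, let $j$ be the first vertex and $k$ the last long one. If $j<k$, replace the part of the route between them by a jump, which exists because $s_k\le t_k-R<t_j$. This adds at most $\lambda(n/R+1)$ to the total cost. Afterwards, at most one step in each group leaves a long vertex.

The encoder first sends all the numbers $\Delta s_j$. For each $j<J$ it also says whether the route omits $j$, leaves it by a step, or leaves it by a jump. This takes $O(J\log B)$ bits. It then follows the route, in such a way that at vertex $j$ the decoder knows $x[0,t_j)$. There are three cases.

(a) *A jump $j\to k$.* The interval $[t_j,t_k)$ lies in $[s_k,t_k)$, so it is old. Unless it is empty, send the start of an earlier occurrence, using $\lceil\lambda\rceil$ bits. The decoder copies symbol by symbol.

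(b) *A step with $\Delta t_j\le\Delta s_j$, or a step leaving a long or short vertex.* Send the next $\Delta t_j$ symbols as they are. This exceeds the cost of the step by at most $B$, and only when $j$ is long or short and $t_j<n$. By (4), the short vertices with $j\ge1$ and $t_j<n$ carry distinct words of length at most $B+2$. So the total excess is at most $B(n/R+1+2^{B+3})$.

(c) *Any other step.* Here $j\ge1$, $t_j<n$, and the cost is $\Delta s_j$. The decoder knows the word $w_j=x[s_{j+1},t_j)$, whose length is between $1$ and $R$. Since $[s_{j+1},t_{j+1})$ is old, one of the occurrences of $w_j$ starting before $s_{j+1}$ is followed by the required symbols. The decoder can list these occurrences, and the encoder sends an index into the list. This takes at most $1+\log N(w_j)$ bits, where $N(w)$ is the number of occurrences of $w$ in $x$.

We check that the indices in (c) are short enough in total. By (4), the words $x[s_j-1,t_j+1)$ are distinct. Each consists of $w_j$ with $\Delta s_j+1$ symbols before it and one after it. So at most $2^{d+2}$ of these steps have $(w_j,\Delta s_j)=(w,d)$, and
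$$Z:=\sum_{\text{(c)}}N(w_j)2^{-\Delta s_j}\le4(B+1)\sum_{1\le|w|\le R}N(w)\le4(B+1)Rn .$$
By concavity,
$$\sum_{\text{(c)}}\big[\log N(w_j)-\Delta s_j\big]\le\sum_{\text{(c)}}\log\big(1+N(w_j)2^{-\Delta s_j}\big)\le J\log(1+Z/J)=O(J\log\lambda).$$
The decoder always knows the length of the next field, so this is a prefix code. Adding the contributions,
$$C_n(x)\le\alpha_J+O\big(n\log\lambda/\sqrt\lambda\big).\tag{6}$$

STEP 3: *Comparison with $\phi$.* Define functions on $[0,J]$ by interpolating linearly between the values
$$s(j)=s_j/\lambda,\qquad t(j)=t_j/\lambda,\qquad u(j)=\alpha_j/(\lambda+2B).$$
By (5), the functions $u$, $s-u$ and $t-u$ are nondecreasing. Suppose $r<r'$ and $s(r')<t(r)$. Applying (5) with $j=\lceil r\rceil$ and $k=\lfloor r'\rfloor$ gives
$$u(r')-u(r)\le\frac{\lambda+B}{\lambda+2B}<1.$$
So Lemma 2.4 below applies, and $u(J)\le1+\int\phi(t-s)\,ds$.

If the horizontal move from $(i,f(i))$ lies between vertices $j$ and $j+1$, then $t-s$ stays within $2B/\lambda$ of $\Lambda_i/\lambda$ on $[j,j+1]$. There are $\Delta s_j$ such moves. By uniform continuity,
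$$\lambda\int\phi(t-s)\,ds=\sum_i\phi(\Lambda_i/\lambda)+o(n).$$
Hence $\alpha_J\le n\mu_x(\phi)+o(n)$ uniformly in $x$. With (6), this proves (ii). $\square$

**Lemma 2.4.** *Let $s,t,u$ be continuous piecewise linear functions on $[0,J]$, with $u$, $s-u$ and $t-u$ nondecreasing, $u(0)=0$, and $s=t$ at both endpoints. Suppose that $s(r')\ge t(r)$ whenever $u(r')=u(r)+1$. Then, for every admissible $\phi$,*
$$\int_0^J\phi(t-s)\,ds\ge u(J)-1 .$$

**Proof.** Put $y=t-s$ and $v=(s-u)+(t-u)$. Then $|dy|\le dv$ and $ds=du+\frac12(dv-dy)$. Since $y(0)=y(J)$, we have $\int\phi(y)\,dy=0$, and so
$$\int\phi(y)\,ds=\int\phi(y)\,du+\frac12\int\phi(y)\,dv.\tag{7}$$

First consider an interval $T$ such that $y=a$ at one of its endpoints and $v$ increases by exactly $(a-1)^+$ on $T$. We claim that
$$\int_T\phi(y)\,dv\ge1-\phi(a).\tag{8}$$
For $a\le1$ this holds because $\phi(a)=\phi(1)\ge1$. For $a>1$, let $b$ minimize $\phi$ among the values taken by $y$ on $T$. Then $|b-a|\le a-1$, so $1\le b\le 2a-1$.

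If $b<a$, then $\phi(a)+\int_T\phi(y)\,dv\ge a\phi(b)\ge b\phi(b)\ge1$. If $b\ge a$, then $y$ crosses every level between $a$ and $b$, so
$$\int_T[\phi(y)-\phi(b)]\,dv\ \ge\ \int_T[\phi(y)-\phi(b)]\,|dy|\ \ge\ \int_a^b[\phi(z)-\phi(b)]\,dz .$$
Adding $(a-1)\phi(b)$ to both sides and using (3) gives (8).

Next suppose $u(r')=u(r)+1$, and write $a=y(r)$ and $a'=y(r')$. Then
$$v(r')-v(r)=a+a'-2+2[s(r')-t(r)]\ge(a-1)+(a'-1).$$
Also $v(r')-v(r)\ge|a-a'|$. Together these give $v(r')-v(r)\ge(a-1)^++(a'-1)^+$. So $[r,r']$ has non-overlapping initial and final subintervals to which (8) applies. Since $\phi\ge0$,
$$\frac12\int_r^{r'}\phi(y)\,dv\ge1-\frac{\phi(a)+\phi(a')}2 .\tag{9}$$

Finally let $U=u(J)$. For $0\le w\le U$, let $y_w$ be the value of $y$ at the first time that $u=w$. For $\theta\in[0,1)$, sum (9) over consecutive points of $\Gamma_\theta=(\theta+\mathbb Z)\cap[0,U]$ to get
$$\frac12\int\phi(y)\,dv\ge|\Gamma_\theta|-1-\sum_{w\in\Gamma_\theta}\phi(y_w).$$
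Integrating over $\theta$,
$$\frac12\int\phi(y)\,dv\ge U-1-\int_0^U\phi(y_w)\,dw=U-1-\int\phi(y)\,du .$$
Substituting this in (7) completes the proof. $\square$

**An exact solution.** The function $1/y$, which corresponds to $\tilde H_n$, is not admissible. Here is one that is. Let $W=\sum_{j\ge0}2^{-j}\xi_j$, where the $\xi_j$ are independent exponential variables with mean 1, and define
$$\phi^*(y)=\frac1{\ln2}\,E\Big[\frac1{y-1+W}\Big].\tag{10}$$
This function is decreasing. It is continuous on $I$ because $E[1/W]\le E[2/(\xi_0+\xi_1)]<\infty$.

Integration by parts gives $E[1/(c+\xi_0)]=E\ln(c+\xi_0)-\ln c$ for $c>0$. Also $W=\xi_0+W'/2$, where $W'$ is a copy of $W$ independent of $\xi_0$. Taking $c=a-1+W'/2$ and averaging,
$$E\frac1{a-1+W}=E\ln(a-1+W)-E\ln(2a-2+W)+\ln2 .$$
That is, $\phi^*(a)+\int_a^{2a-1}\phi^*=1$ for every $a\ge1$. So $\phi^*$ is admissible, and no other admissible function lies below it. Taking $a=1$ shows that $\phi^*(1)=1$ and $E[1/W]=\ln2$.

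## 3. Counting Strings and Worst-Case Bias

### 3.1 The Number of Strings with a Given Histogram

For $\mu\in\mathcal P$ define
$$S(\mu)=\max\{h:(\mu,h)\in\mathcal K\}.$$
This is the largest entropy obtainable by writing $\mu$ as a mixture of burst histograms. Mixing the points $(\delta_a,1/a)$ shows that $S(\mu)$ is defined and that $S(\mu)\ge\mu(1/y)$. Since $\mathcal K$ is compact and convex, $S$ is concave and upper semicontinuous.

**Theorem 3.1.** [GROWTH RATE OF A HISTOGRAM CLASS]

(i) *$S(\mu)=\inf\{\mu(\phi):\phi\text{ admissible}\}$.*

(ii) *For every closed $F\subset\mathcal P$ and every open $O\subset\mathcal P$,*
$$\limsup_n\frac1n\log\#\{x\in\{0,1\}^n:\mu_x\in F\}\le\sup_FS,$$
$$\liminf_n\frac1n\log\#\{x\in\{0,1\}^n:\mu_x\in O\}\ge\sup_OS .$$
*Equivalently, the histogram of $n$ fair bits satisfies a large deviation principle with speed $n$ and rate function $1-S$, in bits.*

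(iii) *$S(\mu)>\mu(1/y)$ if and only if $\mu$ dominates a positive multiple of Lebesgue measure on some nondegenerate interval.*

Part (iii) identifies the histograms at which $\tilde H_n$ gives the correct counting exponent.

**Proof.** PART (i). Admissibility gives $\mu(\phi)\ge S(\mu)$. Conversely, let $h>S(\mu)$, and separate $(\mu,h)$ from $\mathcal K$ by the Hahn-Banach theorem. After absorbing a constant into $g$, we obtain $g\in C(I)$ and $c\in\mathbb R$ with
$$\mu(g)<ch,\qquad \mu'(g)\ge ch'\ \text{ for all }(\mu',h')\in\mathcal K .$$
Taking $(\mu',h')=(\mu,S(\mu))$ shows that $c>0$. So $\phi=g/c$ is admissible, and $\mu(\phi)<h$.

PART (ii). Let $h>\sup_FS$. By part (i) and compactness, $F$ is covered by finitely many sets $\{\mu:\mu(\phi)<h\}$ with $\phi$ admissible. By Theorem 2.3, the strings with histogram in one such set have codewords of length at most $nh+o(n)$. So there are at most $2^{nh+o(n)}$ of them.

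For the lower bound, let $\mu\in O$ and $\epsilon>0$. By Proposition 2.2(ii) there is a profile with $\kappa_\rho\in O$ and $\bar\rho>S(\mu)-\epsilon$. Given its phase, the first $n$ symbols of $\boldsymbol X^{n,\rho}$ are uniform on a set of $2^{n\bar\rho+o(n)}$ strings. By Proposition 2.2(i), a fraction tending to one of these have histogram in $O$.

PART (iii). The point $(\mu,S(\mu))$ is the barycenter of a probability measure $\pi$ on the compact set $\mathcal E$. If $\pi\{b>a\}=0$, then $S(\mu)=\mu(1/y)$. Otherwise there are rationals $q<q'$ with $\pi\{a\le q,\ b\ge q'\}>0$, and $\mu$ dominates a positive multiple of $\mathrm{Leb}_{[q,q']}$.

Conversely, suppose $\mu\ge c\,\mathrm{Leb}_{[q,q+2\eta]}$ with $c>0$. By shrinking the interval we may assume $0<\eta\le q-1$. Average the pairs $(\kappa_{a,a+\eta},1/a)$ over $a$ uniform on $[q,q+\eta]$. This gives $(\mu_1,h_1)\in\mathcal K$ with $h_1>\mu_1(1/y)$, where $\mu_1$ has a bounded density supported in $[q,q+2\eta]$. So $\mu=\epsilon\mu_1+(1-\epsilon)\mu_2$ for some $\epsilon>0$ and $\mu_2\in\mathcal P$. Concavity gives $S(\mu)>\mu(1/y)$. $\square$

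### 3.2 Worst-Case Bias of the LZ-based Estimators

Let
$$\psi(h)=h^2+h\ln(2-h),\qquad0\le h\le1,$$
and let $\Psi$ be the largest convex function below $\psi$.

The second derivative $\psi''(h)=2-(4-h)/(2-h)^2$ decreases from $1$ to $-1$. Hence $\psi(h)+(1-h)\psi'(h)$, whose derivative is $(1-h)\psi''(h)$, first rises from $\ln2$ and then falls to $1$. It equals $1$ at a unique $h_0\in(0,1)$, which lies in the convex range of $\psi$; numerically, $h_0\approx0.56$. The tangent at $h_0$ passes through $(1,1)$, so
$$\Psi(h)=\begin{cases}h^2+h\ln(2-h),&0\le h\le h_0,\\[2pt] 1-\psi'(h_0)(1-h),&h_0\le h\le1,\end{cases}\qquad\psi'(h_0)\approx1.096 .$$
In particular $\Psi(h)\ge h\ln2$, and $\Psi(h)/h\to\ln2$ as $h\to0$. The largest value of $h-\Psi(h)$ is $0.0523\ldots$, attained at $h\approx0.37$.

**Theorem 3.2.** [EXACT WORST CASE] *There is a sequence $\epsilon_n\to0$, independent of the data, for which the following hold.*

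(i) *For every stationary binary process with entropy rate $H$, and every $k$,*
$$E\tilde H_n\ge\Psi(H)-\epsilon_n,\qquad E\tilde H_{n,k}\ge\Psi(H)-\epsilon_n .$$

(ii) *For arbitrary random binary data, let $p_n$ be the law of $X=X_0^{n-1}$. With probability at least $1-2^{-\sqrt n}$,*
$$\tilde H_n\ge\Psi\big(\min\{1,-\tfrac1n\log p_n(X)\}\big)-\epsilon_n .$$

(iii) *For every $h\in[0,1]$ there are stationary ergodic processes $\boldsymbol X^{(n)}$ with $H(\boldsymbol X^{(n)})\to h$, for which $\tilde H_n\to\Psi(h)$ in $L^1$ and $E\tilde H_{n,k}\to\Psi(h)$.*

(iv) *For every $h\in[0,1]$ there are stationary ergodic processes $\boldsymbol X^{(n)}$ with $H(\boldsymbol X^{(n)})\to h$, for which $\hat H_n\to0$ in probability.*

**Proof.** PART (i). Since $1/y$ is decreasing,
$$\kappa_{a,b}(1/y)\ge\kappa_{a,2a-1}(1/y)=\frac1a\Big[\frac1a+\ln\frac{2a-1}a\Big]=\psi(1/a).\tag{11}$$
Let $c_0+c_1h$ be a tangent to $\Psi$, so that $c_1\ge\ln2$. By (11), the function $(1/y-c_0)/c_1$ is admissible. Theorem 2.3 gives, uniformly in $x$,
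$$\mu_x(1/y)\ge c_0+c_1C_n(x)/n-o(1).\tag{12}$$
Take expectations and use $EC_n(X)\ge nH$. Since $\Psi$ is a uniform limit of maxima of finitely many tangents,
$$E\mu_X(1/y)\ge\Psi(H)-o(1),\tag{13}$$
uniformly over stationary processes. Lemma 2.1 gives the claim for $\tilde H_n$.

For the sliding window, let $n'=\lceil n\log n\rceil$, and compute $\Lambda_i$ in the string $X_0^{n'-1}$. For $n\le i\le n'-n$ we have $L_i^n\le\Lambda_i+1$, so
$$\frac{\log n}{L_i^n}\ge\frac{\log n}{1+\log n'}\cdot\frac1{\max\{1,\Lambda_i/\log n'\}} .$$
By stationarity, the left side has expectation $E\tilde H_{n,k}$. The first factor on the right tends to 1, and only $o(n')$ indices are omitted. Averaging over $i$ and applying (13) at length $n'$ proves the claim.

PART (ii). Kraft's inequality gives Barron's bound [1],
$$\Pr\{C_n(X)<-\log p_n(X)-\sqrt n\}\le\sum_x2^{-C_n(x)-\sqrt n}\le2^{-\sqrt n}.$$
Combine this with (12) and Lemma 2.1, again using finitely many tangents.

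PART (iii). There is a point $(\mu,h)\in\mathcal K$ with $\mu(1/y)=\Psi(h)$. For $h=0$, take $\mu=\delta_\infty$. For $0<h\le h_0$, take $\mu=\kappa_{a,2a-1}$ with $a=1/h$, by (11). For $h>h_0$, mix the point obtained for $h_0$ with $(\delta_1,1)$.

By Proposition 2.2(ii), choose profiles $\rho_j$ with $(\kappa_{\rho_j},\bar\rho_j)\to(\mu,h)$. Let $\boldsymbol X^{(n)}=\boldsymbol X^{n,\rho_{j(n)}}$, where $j(n)\to\infty$ sufficiently slowly. Proposition 2.2(i) and Lemma 2.1 give both limits. The convergence of $\tilde H_n$ holds in $L^1$ because $\tilde H_n\le1+o(1)$.

PART (iv). The measure $\mu=(1-\epsilon)\delta_{1/h}+\epsilon\delta_\infty$ satisfies $(\mu,(1-\epsilon)h)\in\mathcal K$ and $\mu(\min\{y,\epsilon^{-2}\})\ge1/\epsilon$. Argue as in part (iii), using the second statement of Lemma 2.1 and letting $\epsilon\to0$ sufficiently slowly. $\square$

The processes in (iii) must depend on $n$, since $\tilde H_n$ is consistent. They need not have long memory: to come within a fixed distance of the worst case, a hidden Markov model with $O(\log n)$ states is enough.

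Changing the type of mean cannot remove the effect. If $g\in C(I)$ is strictly decreasing, then $\kappa_{2,3}(g)<g(2)$. So on bursty sources with entropy rate near $1/2$, the estimate $1/g^{-1}(\mu_x(g))$ falls short of $1/2$ by a fixed amount.

### 3.3 Substring Complexity and Phrase Counts

The substring complexity of $x$, usually denoted by $\delta$, is $\operatorname{sc}(x)=\max_\ell d_\ell(x)/\ell$. For $A>1$, let $T_n(A)$ be the number of binary strings of length $n$ with $\operatorname{sc}(x)\le n/(A\log n)$. For large $A$, the results of [9] give $\log T_n(A)=\Theta\big((n/A)\log A\big)$. Theorem 3.1 gives the leading constant and bounds the next term.

**Corollary 3.3.** *Every limit point of $\frac An\log T_n(A)$ lies between $\log(A+1)-0.09$ and $\log(A+1)+0.48$.*

**Proof.** Define
$$D(\mu)=\sup_{1\le y<\infty}\frac{\mu([1,y])}y=\sup_{1<y<\infty}\frac{\mu([1,y))}y .$$
The second form shows that $D$ is lower semicontinuous. The first, with a convergent subsequence of near-maximizers in $I$, shows that it is upper semicontinuous.

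Moreover, $\operatorname{sc}(x)\lambda/n=D(\mu_x)+o(1)$ uniformly in $x$. To see this, apply (2) to the quantity $d_\ell\lambda/(n\ell)$ in three ranges:

- for $\ell>\lambda$, it equals $\mu_x([1,y))/y+o(1)$ with $y=\ell/\lambda$;
- for $\lambda-2\log\lambda<\ell\le\lambda$, it is at most $\mu_x(\{1\})+o(1)$;
- for smaller $\ell$, it is at most $1/\lambda$.

The claimed bounds are continuous in $A$. So, by Theorem 3.1(ii) applied at slightly smaller and slightly larger values of $A$, it suffices to prove them for $A\max\{S(\mu):D(\mu)\le1/A\}$.

If $D(\mu)\le1/A$, then $\mu$ is stochastically larger than $(\delta_1+\mathrm{Leb}_{[1,A]})/A$. Using the decreasing admissible function (10), and then Jensen's inequality with $EW=2$ and $E[1/W]=\ln2$,
$$AS(\mu)\le\phi^*(1)+\int_1^A\phi^*=1+E\log\frac{A-1+W}{W}\le\log(A+1)+1+\log\ln2 .$$
Here $1+\log\ln2<0.48$.

For the lower bound, write $A+1=2^K(1+\theta)$ with $K$ an integer and $0\le\theta<1$. Let
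$$\nu_k=2^k\kappa_{2^k,\,2^{k+1}-1}=\delta_{2^k}+\mathrm{Leb}_{[2^k,\,2^{k+1}-1]}.$$
Then $\sum_{k\ge0}\nu_k([1,y])\le y$ for all $y\ge1$. So the probability measure $\mu=(\nu_0+\dots+\nu_{K-1}+\theta\nu_K)/A$ has $D(\mu)\le1/A$ and $AS(\mu)\ge K+\theta$. Finally, $\log(1+\theta)-\theta<0.09$. $\square$

The constant $\ln2$ also has an elementary finite-length form, valid over any alphabet. The telescoping argument is essentially the one Sadov [13] used for cyclic sums of Diananda type.

**Proposition 3.4.** *Parse a string of length $n$ by the LZ77 rule, so that a phrase starting at $i$ has length $\Lambda_i+1$, the last phrase being truncated if necessary. The number $z$ of phrases satisfies*
$$z\le1+\frac12\log n+\frac1{\ln2}\sum_{i=1}^{n-1}\frac1{\Lambda_i+1}.$$

**Proof.** Let the phrases start at $0=i_0<\dots<i_{z-1}$, and put $m_j=\Lambda_{i_j}+1$. Since $i+\Lambda_i$ is nondecreasing, $\Lambda_i+1\le m_{j+1}+(i_{j+1}-i)$ for $i_j<i\le i_{j+1}$. Therefore
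$$\sum_{i_j<i\le i_{j+1}}\frac1{\Lambda_i+1}\ge\ln\frac{m_j+m_{j+1}}{m_{j+1}}\ge\ln2+\frac12\ln\frac{m_j}{m_{j+1}} .$$
Sum over $0\le j\le z-2$, and use $m_0=1$ and $m_{z-1}\le n$. $\square$

## 4. Summary and Concluding Remarks

*Coding.* An average of match lengths is a code length exactly when it satisfies (3). One family of bursty sources shows that this condition is necessary, and one code shows that it is sufficient.

*Counting.* The same sources and the same code give the growth rate $S(\mu)$ of every histogram class. So $S(\mu)$ is the smallest rate at which all strings with histogram near $\mu$ can be compressed.

*Estimation.* The simulations in [5] showed no systematic difference in accuracy between $\hat H_n$ and $\tilde H_n$. Their worst cases are very different. Uniformly over stationary processes, $E\tilde H_n$ is asymptotically at least $\Psi(H)\ge H\ln2$, whereas $\hat H_n$ can be close to zero on nearly incompressible data.

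Apart from Proposition 3.4, these results are asymptotic, and the remainders decay slowly. The overhead in (6) is of order $\log\log n/\sqrt{\log n}$ per symbol. Nor is the true remainder negligible at practical sample sizes: at $H\approx0.81$ and $n\approx10^6$, the bias of $\tilde H_{n,k}$ reported in [5] is about $-0.03$, while $\Psi(H)-H\approx-0.018$. We have not determined the optimal order of $\epsilon_n$ in Theorem 3.2.

## References

[1] A. R. Barron. *Logically Smooth Density Estimation.* PhD thesis, Stanford University, 1985.

[2] J.-R. Chazottes and D. Gabrielli. Large deviations for empirical entropies of $g$-measures. *Nonlinearity*, 18, 2005.

[3] N. Cuneo and R. Raquépas. Large deviations of return times and related entropy estimators on shift spaces. *Comm. Math. Phys.*, 405, 2024.

[4] P. Ferragina, I. Nitto and R. Venturini. On the bit-complexity of Lempel-Ziv compression. *SIAM J. Comput.*, 42, 2013.

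[5] Y. Gao, I. Kontoyiannis and E. Bienenstock. Estimating the entropy of binary time series: Methodology, some theory and a simulation study. *Entropy*, 10:71–99, 2008. arXiv:0802.4363.

[6] P. Grassberger. Estimating the information content of symbol sequences and efficient codes. *IEEE Trans. Inform. Theory*, 35, 1989.

[7] D. T. Hoang, P. M. Long and J. S. Vitter. Dictionary selection using partial matching. *Information Sciences*, 119, 1999.

[8] S. Jain and R. K. Bansal. On match lengths, zero entropy, and large deviations, with application to sliding window Lempel-Ziv algorithm. *IEEE Trans. Inform. Theory*, 61, 2015.

[9] T. Kociumaka, G. Navarro and N. Prezza. Toward a definitive compressibility measure for repetitive sequences. *IEEE Trans. Inform. Theory*, 69, 2023.

[10] I. Kontoyiannis, P. H. Algoet, Yu. M. Suhov and A. J. Wyner. Nonparametric entropy estimation for stationary processes and random fields, with applications to English text. *IEEE Trans. Inform. Theory*, 44:1319–1327, 1998.

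[11] D. Ornstein and B. Weiss. Entropy and data compression schemes. *IEEE Trans. Inform. Theory*, 39, 1993.

[12] S. Raskhodnikova, D. Ron, R. Rubinfeld and A. Smith. Sublinear algorithms for approximating string compressibility. *Algorithmica*, 65, 2013. arXiv:0706.1084.

[13] S. Sadov. Lower bound for cyclic sums of Diananda type. arXiv:1509.01578, 2015.

[14] P. C. Shields. Entropy and prefixes. *Ann. Probab.*, 20, 1992.

[15] N. Stucky-Mack. Counting words of polynomially bounded complexity. arXiv:2611.35538, 2026.

[16] W. Szpankowski. Asymptotic properties of data compression and suffix trees. *IEEE Trans. Inform. Theory*, 39, 1993.

[17] A. D. Wyner and J. Ziv. Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression. *IEEE Trans. Inform. Theory*, 35, 1989.

[18] J. Ziv and A. Lempel. A universal algorithm for sequential data compression. *IEEE Trans. Inform. Theory*, 23, 1977.
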